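# Statistical Distance from Approximate Inference by a Hybrid Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical distance between two Bayes nets on a common graph can be estimated multiplicatively with the help of an approximate inference oracle. The known proof builds a partial coupling, imports a bound on its disagreement probability, and nests one Monte Carlo procedure inside another. We give a short, self-contained proof that needs none of these steps. We pass from one net to the other by exchanging one table at a time, and sample from the difference that each exchange makes. The resulting estimator is exactly unbiased despite the errors of the oracle, and the triangle inequality bounds its range. The proof also saves a factor of $n$ in the stated running time, and shows that approximate inference for just one of the two nets is enough.

## 1 Introduction

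Two basic tasks for a graphical model are to compute the probability of an event and to measure the distance to another model. The paper *Approximate Inference Suffices for Statistical Distance Estimation*, cited below as AIS, reduces approximating the second to approximating the first for Bayes nets. Our purpose is to give a simpler proof of its main theorem.

**Statistical Distance.** For distributions $P$ and $Q$ on a finite set, the statistical (or total variation) distance is

$$d_{\mathrm{TV}}(P,Q):=\frac12\sum_x|P(x)-Q(x)|.$$

Computing it exactly is #P-complete even for product distributions, and deciding whether it vanishes is NP-hard for Bayes nets (Bhattacharyya et al., 2023). The distance may be exponentially small, so plain sampling does not give a multiplicative estimate.

For product distributions, Feng et al. (2023) obtained an FPRAS by conditioning a coupling on disagreement. A deterministic scheme (Feng et al., 2024) and a linear-time one (Anand et al., 2026) followed. There are also schemes for spin systems (Feng et al., 2025; Li & Yang, 2026) and for mixtures of products (Feng et al., 2026; Bhattacharyya et al., 2026).

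**Probabilistic Inference.** An inference query consists of a Bayes net on variables $X_1,\dots,X_n$ and subsets $S_1,\dots,S_n$ of its alphabet. Its value is

$$\rho=\mathbf{Pr}[X_1\in S_1,\dots,X_n\in S_n],$$

which is #P-hard to compute (Roth, 1996). An *approximate* query also specifies $\eta>0$, and may be answered by any number in $[\rho/(1+\eta),(1+\eta)\rho]$. Answers to different queries need not be consistent with each other.

**The Known Reductions and Our Contribution.** Bhattacharyya et al. (2024) reduced distance estimation for Bayes nets to exact inference. Theorem 1 of AIS states that approximate inference suffices, with running time $O(n^3\ell\varepsilon^{-2}\log\delta^{-1})$. We prove it in the following slightly stronger form.

**Theorem 1.** *Let $P$ and $Q$ be Bayes nets with alphabet $[\ell]$ on a common directed acyclic graph with $n$ nodes. Given an approximate inference oracle, $d_{\mathrm{TV}}(P,Q)$ has an FPRAS that makes one linear-time pass over the input and then runs in time $O(n^2\ell\varepsilon^{-2}\log\delta^{-1})$, for accuracy $\varepsilon$ and failure probability $\delta$. Every query has $\eta=1/n$ and concerns a net with the same graph and alphabet, obtained from $P$ by replacing one table.*

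The only outside result in the proof is the Chernoff bound. Section 2.2 compares the argument with the earlier ones and credits its ingredients.

**Settings Where Inference Is Easy for Only One Net.** The tractability of approximate inference often depends on the entries of the tables, so it need not carry over to an auxiliary net. Our queries can be answered using $P$ alone.

**Corollary 2.** *Suppose that inference has an FPRAS on a class $\mathcal C$ of Bayes nets. Then $d_{\mathrm{TV}}(P,Q)$ has an FPRAS for $P\in\mathcal C$ and arbitrary $Q$ with the same graph and alphabet.*

### 1.1 Paper Organization

Section 2 fixes notation and reviews the earlier proofs. Section 3 gives the algorithm and proves Theorem 1 and Corollary 2.

## 2 Preliminaries

We assume without loss of generality that $\ell\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Definition 3** (FPRAS). A *$(1+\varepsilon)$-approximation* of $z\ge0$ is a number in $[z/(1+\varepsilon),(1+\varepsilon)z]$. A *fully polynomial-time randomized approximation scheme* outputs such an approximation of its target with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log\delta^{-1}$.

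**Lemma 4** (Chernoff bound; see Dubhashi & Panconesi, 2009, Theorem 1.1). *Let $S$ be a sum of independent random variables with values in $[0,B]$, where $B>0$, and let $\mu=\mathbf E[S]$. For $0<\gamma<1$,*

$$\mathbf{Pr}\big[|S-\mu|>\gamma\mu\big]\le2\exp\big(-\gamma^2\mu/(3B)\big).$$

An oracle call costs one step, as in Bhattacharyya et al. (2024). So does an arithmetic operation, a table lookup, or a flip of a biased coin. If lookups and oracle calls are instead charged $O(n)$ for writing out their arguments, our bound becomes the one stated in AIS. That bound does not involve the sizes of the tables, so it too leaves out the time to read the input and set up the queried net.

We regard the oracle as a fixed function of the query. Remark 10 covers randomized oracles.

### 2.1 Bayes Nets

Let $G$ be a directed acyclic graph on $[n]$, numbered in topological order, and let $\Pi(j)$ be the set of parents of $j$.

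**Definition 5** (Bayes nets). A *Bayes net* $P$ on $G$ assigns to each node $j$ a conditional probability table (CPT), which lists a distribution $P_j(\cdot\mid a)$ on $[\ell]$ for each assignment $a$ to $\Pi(j)$. The *CPT factor* of node $j$ is $p_j(x):=P_j(x_j\mid x_{\Pi(j)})$. The net defines the distribution $P=p_1\cdots p_n$ on $[\ell]^n$.

We write $Q_j$ and $q_j$ for the tables and factors of $Q$, and $x_{\le k}$ for $(x_1,\dots,x_k)$. For a function $F$ on $[\ell]^n$ and a prefix $u\in[\ell]^k$, let

$$F[u]:=\sum_{x:\,x_{\le k}=u}F(x).$$

A CPT factor of node $j$ depends only on $x_{\le j}$ and sums to $1$ over $x_j$. Suppose that $A$ depends only on $x_{\le k}$ and that each $r_j$ is a CPT factor of node $j$. Summing over $x_n,x_{n-1},\dots,x_{k+1}$ in that order gives

$$(A\cdot r_{k+1}\cdots r_n)[u]=A(u)\qquad\text{for all }u\in[\ell]^k. \tag{1}$$

### 2.2 Prior Work on Statistical Distance Estimation

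The closest works are Bhattacharyya et al. (2024) and AIS, which extend the importance sampling method of Feng et al. (2023). Both construct a *partial coupling* $(X,Y)$, a Bayes net with alphabet $[\ell]^2$. They sample $X$ conditioned on $X\ne Y$, average a bounded function of the samples, and multiply by $Z=\mathbf{Pr}[X\ne Y]$. The number of samples is controlled by the inequality $Z\le2n\,d_{\mathrm{TV}}(P,Q)$, which the first paper proves and AIS quotes.

**Why the Earlier Proof Has Several Layers.** Exact inference gives $Z$ as $1-\mathbf{Pr}[X=Y]$, but this subtraction destroys a multiplicative guarantee. AIS therefore treats $X\ne Y$ as a union of $n$ events and estimates its probability in the manner of Karp et al. (1989), using an inner sequential sampler. An outer sequential sampler calls this estimator for every candidate symbol. Errors and failure probabilities must then be followed through both samplers and through the estimate of $Z$.

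Our proof has no coupling, no union estimator and no estimate of a normalizing constant. We subtract only table entries, which are known exactly. There is one sampler, and it reports the exact probability of its own output, so there is no bias to track. The quoted inequality is replaced by Lemma 8, whose proof takes three lines.

The ingredients are classical, and our contribution is their combination:

- Exchanging one component at a time is the hybrid argument (Goldwasser & Micali, 1984). We claim no novelty for the inequality in Lemma 8.
- Sampling symbol by symbol from approximate counts is due to Jerrum et al. (1986), and AIS uses it too.
- Dividing by the probability of the sampled path is sequential importance sampling (Rosenbluth & Rosenbluth, 1955; Knuth, 1975).
- Sharing a point among several samplers in proportion to their weights appears in Karp et al. (1989) and Veach & Guibas (1995).

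Anand et al. (2026) also telescope over coordinates and use the fact that projection cannot increase distance. Their estimator is different, and its variance bound relies on the independence of the coordinates.

## 3 From Total Variation Distance to Probabilistic Inference

Write $d:=d_{\mathrm{TV}}(P,Q)$. For $0\le i\le n$, define the *hybrid*

$$H_i:=p_1\cdots p_i\,q_{i+1}\cdots q_n,$$

so that $H_0=Q$ and $H_n=P$. Consecutive hybrids differ in one factor, so their difference is again a product. For $i\in[n]$, let

$$g_i:=\frac{|H_i-H_{i-1}|}{2}=p_1\cdots p_{i-1}\cdot\frac{|p_i-q_i|}{2}\cdot q_{i+1}\cdots q_n, \tag{2}$$

and let $Z_i:=\sum_x g_i(x)$. The numbers $Z_i$ appear only in the analysis.

The triangle inequality gives $|P-Q|/2\le g_1+\dots+g_n$ at every point. Hence the function

$$f:=\frac{|P-Q|}{2(g_1+\dots+g_n)},\qquad\text{with }0/0:=0,$$

satisfies

$$0\le f\le1\qquad\text{and}\qquad d=\sum_{i=1}^n\sum_x f(x)g_i(x). \tag{3}$$

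Algorithm 1 estimates the $n$ inner sums. The procedure SAMPLE$(i)$ draws $x$ roughly in proportion to $g_i(x)$, and reports the probability $s$ with which it drew $x$. It returns $\bot$ when $g_i$ is identically zero.

---

**Algorithm 1** Estimating $d_{\mathrm{TV}}(P,Q)$.

**Require:** Bayes nets $P,Q$ on $G$, and parameters $\varepsilon,\delta$.

1. Compute the tables $\tau_1,\dots,\tau_n$ of Section 3.1.
2. Set $m\leftarrow\lceil180\,\varepsilon^{-2}\ln(2/\delta)\rceil$.
3. **For** each $t\in[m]$ and $i\in[n]$, call SAMPLE$(i)$ with fresh randomness:
   - if it returns $(x,s)$, set $W_{t,i}\leftarrow f(x)g_i(x)/s$;
   - if it returns $\bot$, set $W_{t,i}\leftarrow0$.
4. **Return** $\widetilde d\leftarrow\frac1m\sum_{t,i}W_{t,i}$.

---

### 3.1 Estimating Prefix Weights

The sampler needs the weights $g_i[u]$. For each assignment $a$ to $\Pi(i)$, let

$$\tau_i(a):=\frac12\sum_{b\in[\ell]}|P_i(b\mid a)-Q_i(b\mid a)|\in[0,1].$$

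Let $P^{(i)}$ be the net $P$ with the table of node $i$ replaced as follows. Given parent values $a$, node $i$ takes the value $1$ with probability $\tau_i(a)$, and the value $2$ otherwise.

**Claim 6.** *Let $u\in[\ell]^k$. If $k\ge i$, then $g_i[u]$ is the product of the first $k$ factors in (2), evaluated at $u$. If $k<i$, then*

$$g_i[u]=\mathbf{Pr}_{P^{(i)}}[X_{\le k}=u,\ X_i=1].$$

*Proof.* The first statement is an instance of (1). It implies that, for $v\in[\ell]^{i-1}$,

$$g_i[v]=\sum_b g_i[vb]=p_1(v)\cdots p_{i-1}(v)\,\tau_i(v_{\Pi(i)}). \tag{4}$$

By (1), the right side equals $\mathbf{Pr}_{P^{(i)}}[X_{\le i-1}=v,\ X_i=1]$. Sum over all $v$ that extend $u$. $\square$

Thus each weight is either an explicit product or the value of a single inference query.

### 3.2 Approximate Sampling

Algorithm 2 extends a prefix one symbol at a time, and multiplies together the probabilities that it actually uses.

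---

**Algorithm 2** SAMPLE$(i)$.

1. Set $u\leftarrow$ the empty string and $s\leftarrow1$.
2. **For** $k=1,\dots,n$:
   - for each $b\in[\ell]$, use Claim 6 to obtain a $(1+1/n)$-approximation $w_b$ of $g_i[ub]$;
   - if all $w_b$ are zero, **return** $\bot$;
   - draw $b$ with probability $w_b/\sum_c w_c$;
   - set $u\leftarrow ub$ and $s\leftarrow s\cdot w_b/\sum_c w_c$.
3. **Return** $(u,s)$.

---

### 3.3 Correctness Analysis

The following theorem, together with the form of the queries in Claim 6, gives Theorem 1.

**Theorem 7** (Main Result). *With probability at least $1-\delta$, the output of Algorithm 1 is a $(1+\varepsilon)$-approximation of $d$. Line 1 takes time linear in the input size. The remaining lines take $O(n^2\ell\varepsilon^{-2}\log\delta^{-1})$ steps, including oracle calls.*

*Proof.* We use Lemmas 8 and 9, which are proved below. We claim that, for all $t$ and $i$,

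$$\mathbf E[W_{t,i}]=\sum_x f(x)g_i(x)\qquad\text{and}\qquad0\le W_{t,i}\le15d. \tag{5}$$

If $Z_i=0$, then both $g_i$ and $W_{t,i}$ vanish, and (5) holds. Otherwise Lemma 9 gives $W_{t,i}=f(x)g_i(x)/\sigma_i(x)$, where $x$ is drawn from a distribution $\sigma_i\ge g_i/(e^2Z_i)$. Since $\sigma_i$ is positive wherever $g_i$ is, the expectation is as claimed. By $f\le1$ and Lemma 8,

$$W_{t,i}\le e^2Z_i\le2e^2d\le15d.$$

This proves (5).

If $d=0$, then (5) shows that the output is $0$. If $d>0$, then $m\widetilde d$ is a sum of independent variables in $[0,15d]$, and its mean is $md$ by (3) and (5). Lemma 4 with $\gamma=\varepsilon/2$ yields

$$\mathbf{Pr}\big[|\widetilde d-d|>\varepsilon d/2\big]\le2\exp(-\varepsilon^2m/180)\le\delta.$$

Since $1-\varepsilon/2\ge1/(1+\varepsilon)$ for $\varepsilon\le1$, the accuracy guarantee follows.

For the running time, Line 1 reads each table entry once, and only the new table of each $P^{(i)}$ has to be stored. A call to SAMPLE uses at most $n\ell$ weights. Each costs either one query or $O(1)$ operations, provided we maintain the product of the factors of (2) along the current prefix. The prefix and suffix products of the $p_j(x)$ and $q_j(x)$ give $P(x)$, $Q(x)$ and all the $g_j(x)$, and hence $f(x)$, in $O(n)$ operations. So each of the $mn$ variables $W_{t,i}$ costs $O(n\ell)$ steps. All the numbers involved have bit length polynomial in $m$ and the lengths of the input and the oracle's answers. $\square$

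The first lemma says that consecutive hybrids are close, because both are close to $Q$.

**Lemma 8.** *For every $i\in[n]$, we have $Z_i\le2d$.*

*Proof.* For $0\le j\le n$, we have $|H_j-Q|=|p_1\cdots p_j-q_1\cdots q_j|\,q_{j+1}\cdots q_n$. By (1) and the triangle inequality,

$$\sum_x|H_j(x)-Q(x)|=\sum_{u\in[\ell]^j}\big|P[u]-Q[u]\big|\le\sum_x|P(x)-Q(x)|=2d.$$

Now sum the inequality $g_i\le\frac12|H_i-Q|+\frac12|H_{i-1}-Q|$ over all $x$. $\square$

The second lemma says that the errors of the oracle cost only a constant factor.

**Lemma 9.** *If $Z_i=0$, then SAMPLE$(i)$ returns $\bot$. Otherwise it returns $(x,\sigma_i(x))$, where $x$ is drawn from a distribution $\sigma_i$ that satisfies $\sigma_i\ge g_i/(e^2Z_i)$ at every point.*

*Proof.* A multiplicative approximation is zero exactly when its target is zero. So if $Z_i=0$, the first step returns $\bot$. If $Z_i>0$, then the identity $g_i[u]=\sum_b g_i[ub]$ shows by induction that every prefix reached has positive weight, and $\bot$ is never returned.

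Exactly one sequence of draws produces a given $x$, so the reported product $s$ is its probability $\sigma_i(x)$. The lower bound is trivial when $g_i(x)=0$. When $g_i(x)>0$, all prefixes of $x$ have positive weight. At each step, $w_b$ and $\sum_c w_c$ are $(1+1/n)$-approximations of $g_i[ub]$ and $g_i[u]$, respectively. Therefore

$$\sigma_i(x)\ge\prod_{k=1}^n\frac{g_i[x_{\le k}]}{(1+1/n)^2\,g_i[x_{\le k-1}]}=\frac{g_i(x)}{(1+1/n)^{2n}Z_i}\ge\frac{g_i(x)}{e^2Z_i}.\qquad\square$$

This completes the proof of Theorem 1. We finish with the two extensions mentioned earlier.

**Remark 10** (Randomized oracles). Algorithm 1 makes at most $T=mn^2\ell$ queries. Suppose that each is answered by a randomized algorithm that errs with probability at most $\delta/T$. Choose an independent random string in advance for each position $(t,i,k,b)$, and consider the run in which every erroneous answer is replaced by the exact value.

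Given these strings, each call to SAMPLE sees a fixed valid oracle, and the calls are independent. The proof of Theorem 7 applies to this run, because it never requires different calls to see the same oracle. By a union bound, the true run departs from this one with probability at most $\delta$. The total failure probability is at most $2\delta$, and halving $\delta$ restores the guarantee.

*Proof of Corollary 2.* Let $u\in[\ell]^k$ with $k<i$. Summing (4) over the extensions $v$ of $u$, grouped by $a=v_{\Pi(i)}$, gives

$$g_i[u]=\sum_a\tau_i(a)\,\mathbf{Pr}_P[X_{\le k}=u,\ X_{\Pi(i)}=a].$$

This is a nonnegative combination of inference queries to $P$, one for each row of the table of node $i$. Answering each within a factor $1+1/n$ gives $g_i[u]$ within the same factor. Run the FPRAS for $\mathcal C$ on each with failure probability $\delta/(T\ell^{|\Pi(i)|})$, and apply Remark 10. The number of rows is at most the input size, so the total time is polynomial. $\square$

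## References

AIS. *Approximate Inference Suffices for Statistical Distance Estimation.* Manuscript, authors not listed.

K. Anand, A. Benford, and H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *IJCAI*, 2023.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Total variation distance meets probabilistic inference. In *ICML*, 2024. arXiv:2309.09134.

A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms.* Cambridge University Press, 2009.

W. Feng, H. Guo, M. Jerrum, and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

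W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. In *SODA*, 2024.

W. Feng, H. Liu, and M. Yang. Approximating the total variation distance between spin systems. In *COLT*, 2025.

W. Feng, Y. Fu, M. Yang, and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28, 1984.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10, 1989.

D. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29, 1975.

Z. Li and M. Yang. Deterministic approximation of the total variation distance between spin systems. arXiv:2610.11812, 2026.

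M. Rosenbluth and A. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *Journal of Chemical Physics*, 23, 1955.

D. Roth. On the hardness of approximate reasoning. *Artificial Intelligence*, 82, 1996.

E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*, 1995.
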